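\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Rs}{\mathcal R_{\rm stab}}
\newcommand{\jj}{\mathrm j}
\DeclareMathOperator{\epi}{epi}

\title{A Convexity Proof of Finite Global $H_{\infty}$ Optimization of the $Q$-Filter Time Constant in SISO Disturbance Observers under Affine Plant Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Kim and Chen on global $H_\infty$ tuning of a fixed-shape $Q$-filter in a single-input/single-output (SISO) disturbance observer (DOB). The hypotheses are affine uncertainty in a box, real-algebraic data, a characteristic polynomial of fixed degree, a nonempty robust-stability domain, and a stable proper performance channel. The theorem expresses robust performance by a polynomial condition in which only the squared frequency is quantified, and it computes the infimum, its attainment status, and all optimal time constants in finitely many steps. The proof rests on one observation. At a fixed frequency, each parameter off the edges of the box lies on a chord along which the channel denominator has constant phase. The modulus of the denominator is affine on that chord, so the performance inequality is convex there. This replaces phase lifting, the complex-polynomial Edge theorem, and a limit in the performance level. Strict properness and a separate treatment of the zero level are no longer needed.
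\end{abstract}

\section{Introduction}

A disturbance observer (DOB) is an inner loop that makes an uncertain plant behave like the nominal model for which the outer controller was designed \citep{Chen2016}. Its bandwidth is set by the time constant $\tau$ of a low-pass $Q$-filter. Robust stability for small $\tau$ essentially requires minimum-phase plants \citep{ShimJo2009}. For other plant families, the set $\Rs$ of robustly stabilizing time constants can be disconnected, and the choice of $\tau$ is a global problem.

Let $\Theta\subset\mathbb R^p$ be a box of parameters that enter the plant coefficients affinely. Let $T_{yr}$ and $T_{\rm n}$ be the actual and nominal reference responses, and let $W$ be a stable weight. \citet{KimChen2026} study
\begin{equation}
 \inf_{\tau\in\Rs}\ \sup_{\theta\in\Theta}
 \bigl\|W(s)\bigl(T_{yr}(s;\tau,\theta)-T_{\rm n}(s)\bigr)\bigr\|_\infty .
 \label{eq:problem}
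\end{equation}
Their main result has three stages: a reduction of the box to segments (their Theorem~1), a performance predicate with one quantified variable (Theorem~2), and a finite computation of the infimum and the optimizers (Theorem~3). To obtain the first stage, they convert a strict norm bound into stability of complex polynomials indexed by a phase, a device also found in \citet{Wang2002}. They then cite a complex version of the Edge theorem of \citet{Bartlett1988}, convert back to norms, and reach the non-strict bound by a limit.

The edge property also has a classical frequency-domain source. For affine uncertainty, the boundary of the set of responses at a fixed frequency is covered by the images of the edges \citep{Fu1990}. Sharper results hold for interval plants \citep{TesiVicino1992,Bartlett1993}. On the computational side, \citet{Corniquel2026} give a certified description of the $L_\infty$ norm of a system that depends on one parameter.

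The present paper proves all three stages under Assumption~\ref{ass:standing} below, which is implied by the hypotheses of Kim and Chen. Its contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item The edge reduction is proved in one paragraph, from one linear equation in two unknowns and convexity on an interval. No result on polynomial roots or value-set boundaries enters it.
\item The resulting predicate has two alternatives per edge in place of four. It needs only the $p\,2^{p-1}$ edges of the box, and it covers the zero level and proper channels without extra cases.
\item The finite computation follows with all the original conclusions.
\end{enumerate}
The edge property itself is not new, and the elementary ingredients are known. Moving two coordinates under one linear constraint is a standard extreme-point argument \citep{Dubins1962}, and it is combined with convexity in pipage rounding \citep{Ageev2004}. The test on an edge is the copositivity criterion of order two \citep{Hadeler1983}. The simplification comes from choosing the constraint so that it fixes the phase of the denominator. The last stage uses real quantifier elimination as Kim and Chen do. Their numerical case study has its own certificates and is not revisited.

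\section{DOB model and tuning objective}

\subsection{Plant family and robust-stability domain}

The model is that of \citet{KimChen2026}. Write the plant, nominal model, controller, and weight as ratios of real polynomials in $s$,
\[
 P=\frac{N(s,\theta)}{D(s,\theta)},\qquad
 P_{\rm n}=\frac{N_{\rm n}}{D_{\rm n}},\qquad
 C=\frac{N_C}{D_C},\qquad
 W=\frac{N_W}{D_W}.
\]
Only $N$ and $D$ depend on $\theta$, and both are affine in
\[
 \theta\in\Theta:=\prod_{k=1}^p[\underline\theta_k,\overline\theta_k],
 \qquad p\ge1,\quad \underline\theta_k<\overline\theta_k .
\]
The filter is $Q=N_Q/D_Q$, where $N_Q=\overline N_Q(\tau s)$ and $D_Q=\overline D_Q(\tau s)$ for fixed real polynomials $\overline N_Q,\overline D_Q$. The loop equations are
\begin{equation}
 y=P(u+d),\qquad u=C(r-y)-\widehat d,\qquad
 \widehat d=Q(P_{\rm n}^{-1}y-u).
 \label{eq:loop}
\end{equation}
The nominal and DOB characteristic polynomials are
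\begin{align*}
 \chi_{\rm n}&:=D_{\rm n}D_C+N_{\rm n}N_C,\\
 \delta&:=(DD_C+NN_C)N_{\rm n}D_Q+N_QD_C(ND_{\rm n}-N_{\rm n}D).
\end{align*}
Call a polynomial Hurwitz if it has no zero with $\operatorname{Re}s\ge0$, and define
\[
 \Rs:=\{\tau>0:\ \delta(\cdot;\tau,\theta)\text{ is Hurwitz for all }\theta\in\Theta\}.
\]

\subsection{Recovery channel}

Solving \eqref{eq:loop} with $d=0$ gives $T_{yr}=N_{\rm n}N_CND_Q/\delta$, while $T_{\rm n}=N_{\rm n}N_C/\chi_{\rm n}$. Over a common denominator, $Z:=W(T_{yr}-T_{\rm n})=B/A$ with
\begin{equation}
 A:=D_W\chi_{\rm n}\delta,\qquad
 B:=N_WN_{\rm n}N_C\,(ND_Q\chi_{\rm n}-\delta).
 \label{eq:AB}
\end{equation}
These are the polynomials used by Kim and Chen, with $B$ left unfactored. Both are affine in $\theta$ because $N$ and $\delta$ are. With $\|G\|_\infty:=\sup_{\omega\in\mathbb R}|G(\jj\omega)|$, set
\[
 J(\tau):=\sup_{\theta\in\Theta}\|Z(\cdot;\tau,\theta)\|_\infty^2,\qquad
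 g^\star:=\inf_{\tau\in\Rs}J(\tau),\qquad
 \mathcal T^\star:=\{\tau\in\Rs:J(\tau)=g^\star\}.
\]
The value of \eqref{eq:problem} is $\sqrt{g^\star}$.

\begin{assumption}[Standing conditions]
\label{ass:standing}
\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item The polynomial data and the endpoints of the box are real algebraic.
\item On $(0,\infty)\times\Theta$, the degree of $\delta$ in $s$ is constant and its leading coefficient is positive.
\item $\Rs\ne\emptyset$.
\item On $\Rs\times\Theta$, the polynomial $A$ is Hurwitz and $\deg_sB\le\deg_sA$.
\end{enumerate}
\end{assumption}

Each condition is contained in Assumptions~1 and~2 of \citet{KimChen2026}, where the degree inequality is strict. Their further conditions on realizations serve to interpret $\Rs$ in terms of internal stability and are not needed here.

\section{Convex reduction of the robust $H_\infty$ inequality}
\label{sec:reduction}

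\subsection{Constant-phase chords and box edges}

A coordinate of $\theta\in\Theta$ is called free if it lies strictly between its bounds. The edges of $\Theta$ consist of the points with at most one free coordinate.

\begin{lemma}[Constant-phase chords]
\label{lem:chord}
Let $a:\mathbb R^p\to\mathbb C$ be affine with no zero in $\Theta$, let $f:\Theta\to\mathbb R$ be convex, and let $\gamma\ge0$. If $f\le\gamma|a|$ on the edges of $\Theta$, then $f\le\gamma|a|$ on $\Theta$.
\end{lemma}

\begin{proof}
Use induction on the number of free coordinates, and let $\theta$ have at least two. The single homogeneous real-linear equation
\[
 \operatorname{Im}\frac{a(\theta+w)-a(\theta)}{a(\theta)}=0
\]
has a solution $w\ne0$ supported on two free coordinates. Each end of the chord $L:=\Theta\cap(\theta+\mathbb Rw)$ has fewer free coordinates than $\theta$. On $L$, the affine function $a/a(\theta)$ is real, never vanishes, and equals $1$ at $\theta$, so it is positive. Hence $|a|=|a(\theta)|\cdot a/a(\theta)$ is affine on $L$, and $f-\gamma|a|$ is convex on $L$. This function is nonpositive at both ends by induction, and therefore at $\theta$.
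\end{proof}

Let $v^{(1)},\ldots,v^{(2^p)}$ be the vertices of $\Theta$, and let $A_i,B_i$ be the polynomials \eqref{eq:AB} at $v^{(i)}$. Fix any set $\mathcal E$ of index pairs that includes the two ends of each edge. The smallest choice has $p\,2^{p-1}$ elements.

\begin{theorem}[Edge reduction]
\label{thm:edge}
Under Assumption~\ref{ass:standing}, let $\tau\in\Rs$ and $\gamma\ge0$. Then $J(\tau)\le\gamma^2$ if and only if
\begin{equation}
 \left\|\frac{\lambda B_i+(1-\lambda)B_j}{\lambda A_i+(1-\lambda)A_j}\right\|_\infty\le\gamma
 \qquad\text{for all }(i,j)\in\mathcal E,\ \lambda\in[0,1].
 \label{eq:edge}
\end{equation}
\end{theorem}

\begin{proof}
The ratio in \eqref{eq:edge} is $Z$ at $\lambda v^{(i)}+(1-\lambda)v^{(j)}\in\Theta$, which gives necessity. For sufficiency, apply Lemma~\ref{lem:chord} at each $\omega$ with $a=A(\jj\omega;\tau,\cdot)$ and $f=|B(\jj\omega;\tau,\cdot)|$.
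\end{proof}

Condition \eqref{eq:edge} involves a vertex only through $(A_i,B_i)$. Taking all pairs for $\mathcal E$ and deleting repetitions therefore gives Theorem~1 of Kim and Chen.

\subsection{Frequency polynomials and elimination of the edge coordinate}

Put $\eta:=\omega^2$ and $g:=\gamma^2$, and define
\begin{equation}
 H_{ij}(\eta,\tau;g):=
 \operatorname{Re}\bigl[gA_i\overline{A_j}-B_i\overline{B_j}\bigr]_{s=\jj\omega}.
 \label{eq:H}
\end{equation}
The right side is even in $\omega$, so $H_{ij}$ is a polynomial in $(\eta,\tau,g)$ with real-algebraic coefficients. Let $\Phi(\eta,\tau,g)$ be the quantifier-free formula
\begin{equation}
 \bigwedge_i\,(H_{ii}\ge0)\ \wedge
 \bigwedge_{(i,j)\in\mathcal E}
 \bigl[(H_{ij}\ge0)\vee(H_{ij}^2\le H_{ii}H_{jj})\bigr].
 \label{eq:Phi}
\end{equation}

\begin{theorem}[One-frequency predicate]
\label{thm:predicate}
Under Assumption~\ref{ass:standing}, let $\tau\in\Rs$ and $g\ge0$. Then $J(\tau)\le g$ if and only if $\Phi(\eta,\tau,g)$ holds for all $\eta\ge0$.
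\end{theorem}

\begin{proof}
After squaring, \eqref{eq:edge} says that
\[
 q(\lambda):=\lambda^2H_{ii}+2\lambda(1-\lambda)H_{ij}+(1-\lambda)^2H_{jj}
\]
is nonnegative on $[0,1]$ for each $\eta\ge0$ and $(i,j)\in\mathcal E$. The endpoints require $H_{ii},H_{jj}\ge0$. Given these inequalities, the substitution $t=\lambda/(1-\lambda)$ yields
\[
 \inf_{0<\lambda<1}\frac{q(\lambda)}{\lambda(1-\lambda)}
 =2H_{ij}+\inf_{t>0}\Bigl(tH_{ii}+\frac{H_{jj}}t\Bigr)
 =2H_{ij}+2\sqrt{H_{ii}H_{jj}},
\]
also when $H_{ii}H_{jj}=0$. This number is nonnegative exactly when the bracket in \eqref{eq:Phi} holds.
\end{proof}

Theorem~2 of Kim and Chen is the same test in the monomial basis. For $q=h_2\lambda^2+h_1\lambda+h_0$, their alternatives $h_2\le0$, $h_1\ge0$, $h_1\le-2h_2$, and $4h_2h_0\ge h_1^2$ read, respectively,
\[
 2H_{ij}\ge H_{ii}+H_{jj},\qquad H_{ij}\ge H_{jj},\qquad
 H_{ij}\ge H_{ii},\qquad H_{ij}^2\le H_{ii}H_{jj}.
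\]
When $H_{ii},H_{jj}\ge0$, each of the first three implies $H_{ij}\ge0$. Conversely, if $H_{ij}\ge0$ and the second and third fail, then the fourth holds.

\section{Finite computation of the infimum and the optimizers}

\noindent\textbf{Input.} The box $\Theta$ and the polynomials that define $P$, $P_{\rm n}$, $C$, $W$, and the filter shape.

\medskip
\noindent\textbf{Output.} The number $g^\star$, a decision on attainment, and the set $\mathcal T^\star$.

\medskip
Two textbook facts are used \citep{Basu2006}. In both, formulas are built from polynomial equations and inequalities with real-algebraic coefficients.
\begin{enumerate}[label=(F\arabic*)]
\item (Tarski--Seidenberg.) An algorithm converts each first-order formula over $\mathbb R$ into an equivalent quantifier-free formula.
\item A quantifier-free formula in one variable defines a finite union of points and intervals. Root isolation and sign determination compute this union. Each boundary point is algebraic and is returned as a polynomial with an isolating interval.
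\end{enumerate}

\begin{theorem}[Finite global optimization]
\label{thm:main}
Assumption~\ref{ass:standing} implies the following.
\begin{enumerate}[label=(\roman*)]
\item The set $\epi J:=\{(\tau,g)\in\Rs\times[0,\infty):J(\tau)\le g\}$ is described by
\begin{equation}
 (\tau\in\Rs)\ \wedge\ (g\ge0)\ \wedge\ \bigl(\forall\eta\ge0:\ \Phi(\eta,\tau,g)\bigr).
 \label{eq:epi}
\end{equation}
It is semialgebraic, and a quantifier-free description can be computed.
\item The infimum $g^\star$ is a finite real-algebraic number and can be computed exactly.
\item Quantifier elimination, root isolation, and sign determination decide whether $g^\star$ is attained.
\item The optimizer set is $\mathcal T^\star=\{\tau:(\tau,g^\star)\in\epi J\}$, and it can be computed as a finite union of points and intervals.
\item Each isolated optimizer is real algebraic and is obtained with a defining polynomial and an isolating interval.
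\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:predicate} gives \eqref{eq:epi}. By (A2) and the Routh--Hurwitz criterion, a positive $\tau$ lies in $\Rs$ exactly when the Hurwitz determinants of $\delta$, which are polynomials in $(\tau,\theta)$, are positive for all $\theta\in\Theta$. Thus \eqref{eq:epi} is a first-order formula, and (F1) proves (i).

Take $\tau_0\in\Rs$. On the compact box, the coefficients of $A$ and $B$ at $\tau_0$ are bounded, and the leading coefficient of $A$ is bounded away from zero by (A2). By (A4), $|Z(\jj\omega;\tau_0,\theta)|$ is then uniformly bounded for large $|\omega|$, and it is continuous on the remaining compact set of $(\omega,\theta)$. Hence $0\le g^\star\le J(\tau_0)<\infty$.

The set $\{g:\exists\tau\ (\tau,g)\in\epi J\}$ equals $[g^\star,\infty)$ if the infimum is attained and $(g^\star,\infty)$ otherwise. Computing it by (F1) and (F2) proves (ii) and (iii). Finally, $J(\tau)\le g^\star$ means $J(\tau)=g^\star$. Substituting the algebraic number $g^\star$ into the quantifier-free description in (i) and applying (F2) proves (iv) and (v).
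\end{proof}

The computation has four steps.
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=18mm]
\item Compute $\Rs$ and the polynomials \eqref{eq:H}.
\item Eliminate $\eta$ from \eqref{eq:epi}.
\item Eliminate $\tau$, and read off $g^\star$ and attainment from the resulting half-line.
\item Substitute $g=g^\star$ into the result of Step~2 to obtain $\mathcal T^\star$.
\end{enumerate}

\section{Discussion}

\subsection{What the proof uses}

Computability alone needs no reduction. The proof of Theorem~\ref{thm:main} also works when the last clause of \eqref{eq:epi} is replaced by the defining inequality $|B|^2\le g|A|^2$, quantified over $\omega$ and $\theta$. The content beyond (F1) and (F2) is the explicit passage from these $p+1$ variables to one, and Section~\ref{sec:reduction} proves that passage without citing any theorem.

The phase-lifting route studies $A+\gamma^{-1}e^{\jj\phi}B$ as a polynomial in $s$. It needs a root homotopy, control of the degree, the complex Edge theorem, and a limit in $\gamma$. The customary value-set route fixes the frequency and studies the polygons $(B-zA)(\Theta)$ for $z\in\mathbb C$. It shows by perturbing $z$ that a boundary response puts the origin on the boundary of a polygon, and then that this boundary is covered by images of edges. Lemma~\ref{lem:chord} needs neither auxiliary family, since it works on one line at a time in the parameter box.

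Two examples show the limits of the lemma. Vertices cannot replace edges: take $a=1+\jj\theta$ on $[-1,1]$, $f=\sqrt2$, and $\gamma=1$. The denominator must be nonzero on the whole box: take $a=\theta_1+\jj\theta_2$ on $[-1,1]^2$ and $f=\gamma=1$.

\subsection{Other performance channels}

The numerator enters Lemma~\ref{lem:chord} only through convexity. Theorem~\ref{thm:edge} therefore holds for a matrix $B$ that is affine in $\theta$, with the same scalar denominator $A$ and any matrix norm. For a column $B$ with the Euclidean norm and entries satisfying (A1) and (A4), Theorems~\ref{thm:predicate} and~\ref{thm:main} hold as well, with $B_j^{*}B_i$ in place of $B_i\overline{B_j}$ in \eqref{eq:H}.

\subsection{Computation of the stability domain}

Step~1, as in the original procedure, eliminates $p$ variables from the Routh--Hurwitz inequalities. The classical Edge theorem \citep{Bartlett1988} and zero exclusion avoid this. The required form is itself a consequence of Lemma~\ref{lem:chord}, and it was not used above. Let $\delta_i$ denote $\delta$ at $v^{(i)}$, and put $\Gamma_{ij}(\eta,\tau):=\operatorname{Re}[\delta_i\overline{\delta_j}]_{s=\jj\omega}$.

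\begin{corollary}[One-frequency stability test]
Under (A2), a positive $\tau$ lies in $\Rs$ if and only if $\delta_1(\cdot;\tau)$ is Hurwitz and
\[
 (\Gamma_{ij}>0)\vee(\Gamma_{ij}^2<\Gamma_{ii}\Gamma_{jj})
 \qquad\text{for all }(i,j)\in\mathcal E,\ \eta\ge0.
\]
\end{corollary}

\begin{proof}
The disjunction says that $\delta_i\overline{\delta_j}\notin(-\infty,0]$ at $s=\jj\omega$, that is, the segment from $\delta_i$ to $\delta_j$ misses zero. This gives necessity. Conversely, let $\mu(\omega)$ and $\mu_{\rm e}(\omega)>0$ be the minima of $|\delta(\jj\omega;\tau,\cdot)|$ over the box and over its edges. Where $\mu>0$, Lemma~\ref{lem:chord} with the constant $f=\mu_{\rm e}(\omega)$ and $\gamma=1$ gives $\mu=\mu_{\rm e}$. The continuous function $\mu/\mu_{\rm e}$ thus takes only the values $0$ and $1$. It is nonzero for large $|\omega|$ by (A2), so it is identically $1$, and no member of the family has a root on the imaginary axis. Since the degree is fixed and $\Theta$ is connected, all members have as many right-half-plane roots as $\delta_1$, namely none.
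\end{proof}

With this test, $\eta$ is the only quantified variable in all of \eqref{eq:epi}.

\section{Conclusion}

On a chord where the denominator has constant phase, the robust-performance inequality is convex in the uncertain parameter. This gives the edge reduction directly, and the arithmetic--geometric mean inequality removes the edge coordinate. Under Assumption~\ref{ass:standing}, standard real-algebraic computation then yields the theorem of Kim and Chen: the global infimum, the attainment decision, and the complete set of optimal time constants.

\end{document}
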